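\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[body={16cm,24cm}, top=3cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\supp}{support}
\DeclareMathOperator{\spark}{spark}
\title{How Sparse is the Solution to $l_p$-minimization when $p$ Does Not Depend on the Right-hand Side}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give an explicit exponent $p^*(A,k)$ with the following property. For every real matrix $A$, every $b$ such that the sparsest solutions of $Ax=b$ have $k$ nonzero entries, and every $0<p<p^*(A,k)$, each solution to $l_p$-minimization has at most $k(k+1)/2$ nonzero entries. No uniqueness, spark or isometry condition is assumed. A single matrix attains $k(k+1)/2$ for all $p\in(0,1)$, and the exponent is asymptotically optimal. We then characterize, up to a generic scaling of the columns, the matrices for which one exponent makes $l_p$-minimization exact for all such $b$: they have no minimal dependent set of columns of size between $4$ and $2k$. For an arbitrary matrix, we give an explicit exponent that is exact for most $b$. These results correct and extend a theorem of Wang, Yue and Peng.
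\end{abstract}
\textbf{keywords:} sparse recovery, circuit imbalance, spark, $l_0$-minimization, $l_p$-minimization

\section{INTRODUCTION}

A basic task in compressed sensing is to solve $Ax=b$ with as few nonzero entries as possible, where $A\in\R^{n\times m}$ has rank $n<m$ and $b\neq0$. This is $l_0$-minimization:
\begin{equation}\label{P0}
\min_{x\in\R^m}\|x\|_0\quad s.t.\quad Ax=b,
\end{equation}
where $\|x\|_0$ counts the nonzero entries of $x$. We write $k(b)$ for its optimal value. The problem is NP-hard \cite{Nat}. Cand\`es and Tao \cite{CT} show that minimizing the $l_1$-norm solves it under a restricted isometry property (RIP). Gribonval and Nielsen \cite{GN} study the intermediate model of $l_p$-minimization, $0<p<1$:
\begin{equation}\label{Pp}
\min_{x\in\R^m}\|x\|_p^p=\sum_{i=1}^m|x_i|^p\quad s.t.\quad Ax=b.
\end{equation}

Let $\spark(A)$ be the least number of linearly dependent columns of $A$. When $\spark(A)>2k$, the relation between the two models is well understood. Malioutov, \c{C}etin and Willsky \cite{MCW} obtain an exponent from the ordered entries of null vectors, and Chartrand \cite{Cha} obtains one from RIP. Sun \cite{Sun} and Chen and Gu \cite{CG} show that $\spark(A)>2k$ is enough for some $p>0$ to recover all $k$-sparse vectors. Zhang and Li \cite{ZL} give optimal RIP bounds. Under RIP, Foucart \cite{Fou} also bounds the number of nonzero entries of LASSO-type minimizers.

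For a general matrix, Fung and Mangasarian \cite{FM} (with bounded variables) and Peng, Yue and Li \cite{PYL} show that (\ref{Pp}) solves (\ref{P0}) for $p$ below a constant that depends on both $A$ and $b$. Wang, Yue and Peng \cite[Theorem 4]{WYP} propose a closed formula $p^*(A,b)$ for the case where (\ref{P0}) has a unique solution. Their exponent is bounded below by a positive function of $m$ and the condition number of $AA^T$, so it could be chosen before $b$ is seen. They ask what happens without uniqueness.

Their theorem does not hold as stated. The condition number does not control the exponent (Example 1). Moreover, in general no positive exponent depending on $A$ alone has the claimed property (Example 2). We therefore determine what such an exponent does guarantee. Let $\kappa$ be the circuit imbalance of $A$ (Definition 1), let $k=k(b)$, and let $y$ solve (\ref{Pp}).
\begin{itemize}
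\item For every $A$ and $b$, we have $\|y\|_0\le k(k+1)/2$ whenever
\begin{equation}\label{pstar}
0<p<p^*(A,k):=\min\left\{\frac{\ln(k+1)-\ln k}{\ln\kappa},\ \frac1{8\ln(k+1)}\right\}.
\end{equation}
The first term is read as $+\infty$ if $\kappa=1$, and it is the smaller one if $\kappa\ge47$. For every $p\in(0,1)$ we have $\|y\|_0\le\kappa^pk^2$ (Theorem 1).
\item The number $k(k+1)/2$ cannot be lowered by taking $p$ smaller, and (\ref{pstar}) is asymptotically optimal as $\kappa\to\infty$ (Theorem 2). We also find the exact worst case beyond this threshold, for small $p$ (Corollary 2).
\item If $A$ has no circuit of size between $4$ and $2k$, then $\|y\|_0=k$ as soon as $p$ is below the first term of (\ref{pstar}). If it has one, then for almost every scaling of its columns no threshold independent of $b$ exists (Theorem 3).
\item For every $A$, an explicit exponent of order $1/(k\ln(m\kappa))$ gives $\|y\|_0=k$ for most coefficient vectors on any given independent support (Theorem 4).
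\end{itemize}
For a general matrix, the only earlier bound valid for all $b$ that we know of is $\|y\|_0\le n$.

Section 2 collects the facts on circuits that we need. Section 3 contains the theorems, their proofs and two examples. Section 4 concludes.

Throughout, $0<p<1$, and a \emph{minimizer} is a solution to (\ref{Pp}). The columns of $A$ are $a_1,\dots,a_m$, and an index set is \emph{independent} if its columns are. We write $x_S$ for the vector that agrees with $x$ on $S$ and vanishes elsewhere, $A_S$ for the submatrix with columns in $S$, and $S^C$ for the complement of $S$.

\section{PRELIMINARIES}

The null space property of order $k$ \cite{GN} forces $\spark(A)>2k$, so it is not available for general matrices. We work instead with the null vectors of minimal support. The material of this section is known.

\begin{definition}[\cite{DHNV,ENV}]
A circuit of $A$ is a minimal dependent index set. An elementary vector is a vector of $\Ker(A)$ whose support is a circuit. The circuit imbalance of $A$ is
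$$\kappa=\kappa(A)=\max\{|g_i|/|g_j|:\ g\text{ elementary},\ i,j\in\supp(g)\}.$$
\end{definition}

Thus $1\le\kappa<\infty$, and $\kappa$ depends only on $\Ker(A)$. The next lemma is the conformal decomposition theorem \cite{Roc}, \cite[Lemma 2.1]{ENV}. Linear independence comes from Carath\'eodory's theorem for cones.

\begin{lemma}\label{conf}
For any real matrix $A$, every nonzero $h\in\Ker(A)$ is a sum of linearly independent elementary vectors $g^i$ such that $|h_j|=\sum_i|g^i_j|$ for all $j$.
\end{lemma}

It yields a proximity estimate of a kind that is standard in linear programming \cite{ENV}.

\begin{corollary}\label{prox}
For $h\in\Ker(A)$ and an index set $J$, there is $u\in\Ker(A)$ with
$$u_J=h_J,\qquad\|u\|_\infty\le\kappa\|h_J\|_1,\qquad|u_j|+|h_j-u_j|=|h_j|\ \text{ for all }j.$$
If $\supp(h)\setminus J$ is independent, then $u=h$.
\end{corollary}
\begin{proof}
Let $u$ be the sum of those $g^i$ whose support meets $J$. Each of them satisfies $\|g^i\|_\infty\le\kappa\|g^i_J\|_1$. If $\supp(h)\setminus J$ is independent, then every support meets $J$.
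\end{proof}

\begin{lemma}\label{basic}
Minimizers exist. Every minimizer and every sparsest solution has independent support.
\end{lemma}
\begin{proof}
The objective of (\ref{Pp}) is continuous and coercive. Suppose that $Ay=b$ and that $0\ne h\in\Ker(A)$ is supported in $\supp(y)$. Then $t\mapsto\|y+th\|_p^p$ is strictly concave near $0$, and some $y+th$ has smaller support than $y$.
\end{proof}

We use the following consequences of concavity for $s,t>0$:
\begin{equation}\label{elem}
(s+t)^p-s^p\le ps^{p-1}t,\qquad (s+t)^p-s^p=t^p\phi(t/s),\qquad \phi(t):=(1+1/t)^p-(1/t)^p.
\end{equation}
The function $\phi$ is increasing, and $0<\phi<1$.

\section{MAIN CONTRIBUTION}

We begin with three lemmas. Fix a sparsest solution $x$ and a minimizer $y$, with supports $S$ and $T$, and put $k=|S|$.

Until the end of the proof of Theorem 1 we replace $A$ by $[A_S\ A_T]$, writing common columns twice, so that $S\cap T=\varnothing$. A circuit of the new matrix either comes from a circuit of $A$ or consists of two copies of one column. Hence $\kappa$ still bounds its circuit imbalance. Merging two copies does not increase $\|\cdot\|_p^p$, so $y$ is still a minimizer. Let $W$ be the new null space and $h=y-x\in W$. Then
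\begin{equation}\label{opt}
\sum_{j\in T}\big(|y_j|^p-|y_j-u_j|^p\big)\le\|u_S\|_p^p\qquad\text{for all }u\in W.
\end{equation}
By Lemma \ref{basic}, the maps $u\mapsto u_S$ and $u\mapsto u_T$ are injective on $W$. In particular $d:=\dim W$ lies in $[1,k]$.

We split $T$ into $d$ blocks, starting from the smallest entry of $y$. Put $W_d=W$. For $l=d,\dots,1$ let
$$T_l=\{j\in T:\ u_j\ne0\text{ for some }u\in W_l\},$$
choose $j_l\in T_l$ with $|y_{j_l}|$ least, and put $W_{l-1}=\{u\in W_l:u_{j_l}=0\}$. Then $\dim W_l=l$ and $\varnothing=:T_0\subsetneq T_1\subsetneq\dots\subsetneq T_d=T$. Define
$$N_l=|T_l\setminus T_{l-1}|,\qquad\mu_l=|y_{j_l}|,\qquad\sigma_l=\sum_{i\ge l}\mu_i,\qquad\tau_l=\sum_{i\ge l}N_i\mu_i^p,$$
with $\sigma_{d+1}=\tau_{d+1}=0$. Note that $\mu_1\ge\dots\ge\mu_d>0$ and $\sigma_l^p\le\tau_l\le\|y_{T\setminus T_{l-1}}\|_p^p$.

\begin{lemma}\label{tail}
For $1\le r\le l\le d$,
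$$\tau_l\le\Big[(k-r+1)\kappa^p+p\kappa\,|T_{r-1}|\,(\sigma_l/\mu_{r-1})^{1-p}\Big]\sigma_l^p,$$
where the second term is omitted if $r=1$.
\end{lemma}
\begin{proof}
The space $W_{r-1}$ has dimension $r-1$ and projects injectively to the coordinates in $S$. So there are $R\subset S$ with $|R|=r-1$ and $w\in W_{r-1}$ with $w_R=h_R$. The vector $h'=h-w$ vanishes on $R$ and equals $y$ on $T\setminus T_{r-1}$.

Apply Corollary \ref{prox} to $h'$ and $J=\{j_l,\dots,j_d\}$. It gives $u\in W$ with $\|u\|_\infty\le\kappa\sigma_l$ and $u_R=0$. Hence $\|u_S\|_p^p\le(k-r+1)\kappa^p\sigma_l^p$. On $T$ we distinguish three ranges.
\begin{itemize}
\item Since $h-u$ vanishes on $J$, it lies in $W_{l-1}$. So $u=y$ on $T\setminus T_{l-1}$.
\item On $T_{l-1}\setminus T_{r-1}$ we have $h'=y$, so $|y_j-u_j|\le|y_j|$.
\item On $T_{r-1}$ we have $|y_j|\ge\mu_{r-1}$, so $|y_j-u_j|^p-|y_j|^p\le p\mu_{r-1}^{p-1}\kappa\sigma_l$ by (\ref{elem}).
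\end{itemize}
Substituting in (\ref{opt}) proves the lemma.
\end{proof}

\begin{lemma}\label{abel}
Let $1\le r\le l\le d$. If $\tau_i\le\Gamma\sigma_i^p$ for $r\le i\le l$, then
\begin{equation}\label{sum}
\sum_{i=r}^lN_i\le\Gamma\sum_{i=r}^{l-1}\phi(\mu_i/\sigma_{i+1})+\frac{\Gamma\sigma_l^p-\tau_{l+1}}{\mu_l^p}.
\end{equation}
\end{lemma}
\begin{proof}
We have
$$\sum_{i=r}^lN_i=\sum_{i=r}^l\frac{\tau_i-\tau_{i+1}}{\mu_i^p}=\frac{\tau_r}{\mu_r^p}+\sum_{i=r+1}^l\tau_i\big(\mu_i^{-p}-\mu_{i-1}^{-p}\big)-\frac{\tau_{l+1}}{\mu_l^p}.$$
The coefficients of $\tau_r,\dots,\tau_l$ are nonnegative, so we may replace these numbers by their upper bounds. Regroup the sum and use $\sigma_i^p-\sigma_{i+1}^p=\mu_i^p\phi(\mu_i/\sigma_{i+1})$.
\end{proof}

\begin{lemma}\label{num}
Let $k\ge2$ and $p\le1/(8\ln(k+1))$. Put $\bar\kappa=(1+1/k)^{1/p}$ and $G=(pk^2\bar\kappa)^{1/(1-p)}$. Then $\phi(G)\le1/3$.
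\end{lemma}
\begin{proof}
We have $G^p\phi(G)=(1+G)^p-1$ and $(1+G)^p\le G^p+pG^{p-1}=G^p+1/(k^2\bar\kappa)$. So it suffices to prove
\begin{equation}\label{need}
\frac23G^p+\frac1{k^2\bar\kappa}\le1,\qquad\text{where }G^p=(1+1/k)\big(pk(k+1)\big)^{p/(1-p)}.
\end{equation}

If $k=2$, then $p<1/8$. Hence $\frac23G^p=(6p)^{p/(1-p)}\le(3/4)^p\le1-p/4$ and $\bar\kappa=(3/2)^{1/p}\ge1/p$. This gives (\ref{need}).

If $k\ge3$, put $L=\ln(k+1)\ge\ln4$. Then $p<1/11$, so $p/(1-p)\le1.1/(8L)$ and $pk(k+1)\le((k+1)/3)^2$. Also $L/k\le(\ln4)/3<0.463$. Therefore
$$\ln G^p\le\frac1k+0.275\Big(1-\frac{\ln3}L\Big)\le0.275+\frac{0.163}L<0.393,$$
and $\frac23G^p<0.988$. Finally $k^2\bar\kappa\ge k^2(1+1/k)^{11}\ge k^2+11k+55\ge97$, and (\ref{need}) follows.
\end{proof}

These lemmas lead to the main theorem.

\begin{theorem}\label{main}
Let $A$ and $b\neq0$ be arbitrary, let $k=k(b)$, and let $y$ be any solution to $l_p$-minimization (\ref{Pp}).

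(a) For every $0<p<1$, $\ \|y\|_0\le\kappa^pk^2$.

(b) For every $0<p<p^*(A,k)$, with $p^*(A,k)$ given by (\ref{pstar}),
$$\|y\|_0\le\frac{k(k+1)}2.$$

(c) For every $0<p<1$ and $K\ge\kappa^p$,
$$\|y\|_0\le\sum_{j=1}^k\Big\lfloor k^{2p}\Big(jK+k^2K^3\big((k+1)^p-1\big)\Big)\Big\rfloor.$$
\end{theorem}
\begin{proof}
(a) Lemma \ref{tail} with $r=1$ allows us to apply Lemma \ref{abel} with $r=1$, $l=d$ and $\Gamma=k\kappa^p$. The last term of (\ref{sum}) equals $\Gamma$, and $\phi<1$. So $|T|\le d\Gamma\le\kappa^pk^2$.

\medskip
(b) For $k=1$ this follows from (a), because $\kappa^p<2$. Let $k\ge2$ and take $\bar\kappa$ and $G$ from Lemma \ref{num}. Then $\kappa<\bar\kappa$. Divide $\{1,\dots,d\}$ into intervals by cutting between $i$ and $i+1$ exactly when $\mu_i\ge G\sigma_{i+1}$. We show, by induction from left to right, that each interval $\{r,\dots,l\}$ satisfies
\begin{equation}\label{budget}
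\sum_{i=r}^lN_i\le\sum_{i=r}^l(k-i+1).
\end{equation}
Adding these inequalities proves (b).

Put $q=k-r+1$ and $c=l-r+1$. Then $c\le q$, since $l\le k$. If $r>1$, the earlier intervals give $|T_{r-1}|\le(r-1)k$, and the cut before $r$ gives $\sigma_i/\mu_{r-1}\le1/G$ for $i\ge r$. Since $G^{1-p}=pk^2\bar\kappa$, Lemma \ref{tail} yields $\tau_i\le\Gamma\sigma_i^p$ for $i\ge r$, with
$$\Gamma=q\kappa^p+\frac{r-1}k<q\Big(1+\frac1k\Big)+\frac{r-1}k=q+1.$$
The same holds for $r=1$.

The last term of (\ref{sum}) is at most $\Gamma$. This is clear if $l=d$. If $l<d$, the cut after $l$ gives $\Gamma p(\sigma_{l+1}/\mu_l)^{1-p}\le(k+1)/(k^2\bar\kappa)\le1$, and so
$$\Gamma\sigma_l^p-\tau_{l+1}\le\Gamma\mu_l^p+\Gamma p\mu_l^{p-1}\sigma_{l+1}-\sigma_{l+1}^p\le\Gamma\mu_l^p.$$
For $r\le i<l$ there is no cut, so $\phi(\mu_i/\sigma_{i+1})\le\phi(G)\le1/3$. Consequently
$$\sum_{i=r}^lN_i<(q+1)\Big(1+\frac{c-1}3\Big)\le1+q+\frac{(c-1)q}2\le1+q+\frac{(c-1)(2q-c)}2=1+\sum_{i=r}^l(k-i+1).$$
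The second inequality uses that $c\ge2$ implies $q\ge2$. Both ends are integers, so (\ref{budget}) holds.

\medskip
(c) Here we eliminate along minors of maximal modulus, a device familiar from low-rank approximation \cite{GT}. Write $h=g^1+\dots+g^{d'}$ as in Lemma \ref{conf}. The $k\times d'$ matrix with columns $g^i_S$ has rank $d'\le k$. For $0\le l\le d'$, let $M_l>0$ be the largest modulus of its $l\times l$ minors, attained on rows $R_l$ and columns $I_l$, with $M_0=1$. Put
$$U_l=T\cap\bigcup_{i\in I_l}\supp(g^i).$$
Since $U_0=\varnothing$ and $U_{d'}=T$, we have $|T|\le\sum_{l=1}^{d'}|U_l\setminus U_{l-1}|$.

Fix $l\ge1$ and put $\rho=M_l/M_{l-1}$. Laplace expansion gives $\|g^i_S\|_\infty\ge\rho/k$ for $i\in I_l$. Hence
\begin{equation}\label{low}
|y_j|\ge\rho/(k\kappa)\qquad(j\in U_l).
\end{equation}
For each $i\notin I_{l-1}$, subtract from $g^i$ the combination of the $g^{i'}$, $i'\in I_{l-1}$, that agrees with it on $R_{l-1}$. By Cramer's rule, the coefficients have modulus at most $1$. On $S\setminus R_{l-1}$, each entry of the difference is, up to sign, an $l\times l$ minor divided by $M_{l-1}$. So it has modulus at most $\rho$.

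Let $u\in W$ be the sum of these differences. Then $u=y$ on $T\setminus U_{l-1}$, and $|u_j|\le k\sum_i|g^i_j|=k|y_j|$ on $T$. Moreover, $u_S$ has at most $k-l+1$ nonzero entries, each of modulus at most $k\rho$. Corollary \ref{prox} with $J=S$ gives $\|u\|_\infty\le\kappa k^2\rho$. By (\ref{opt}) and (\ref{elem}),
$$\|y_{T\setminus U_{l-1}}\|_p^p\le(k-l+1)(k\rho)^p+|T|(\kappa k^2\rho)^p\phi(k).$$
Now use (\ref{low}), part (a) and $k^p\phi(k)=(k+1)^p-1$ to obtain
$$|U_l\setminus U_{l-1}|\le k^{2p}\Big((k-l+1)K+k^2K^3\big((k+1)^p-1\big)\Big).$$
Take integer parts and sum over $l$.
\end{proof}

The next theorem provides the matching lower bounds, even when (\ref{P0}) has a unique solution.

\begin{theorem}\label{sharp}
For each $k\ge2$ there is a constant $C_k$ with the following property. For all $K\ge1$ and $0<p<1$ there are $A$ and $b$ with $\kappa(A)\le C_kK^{1/p}$ such that (\ref{P0}) has a unique solution $x$, (\ref{Pp}) has a unique solution $y$, and
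$$\|x\|_0=k,\qquad\|y\|_0=\sum_{j=1}^k\lfloor jK\rfloor.$$
For $K=1$, the matrix does not depend on $p$, and its spark is $2k$.
\end{theorem}
\begin{proof}
Step 1: The matrix.

Consider polynomials $f(t)=f_1+f_2t+\dots+f_kt^{k-1}$, with norm $\|f\|=\max|f_l|$. Put $q_l=k-l+1$. By Descartes' rule of signs, a polynomial with $\nu\ge1$ nonzero coefficients has at most $\nu-1$ positive zeros. So for $f\ne0$ and $1\le l\le k$, at least $(k-\nu+1)+(\nu-l)=q_l$ of the numbers
\begin{equation}\label{list}
f(1),\dots,f(k),\ f_{l+1},\dots,f_k
\end{equation}
are nonzero. By compactness, there is $c\in(0,1]$, depending only on $k$, such that at least $q_l$ of them have modulus at least $c\|f\|$. Fix $C\ge1$ with $|f(i)|\le C\|f\|$ for all $f$ and $1\le i\le2k$. Put
$$\beta=\frac c{2C},\qquad N_l=\lfloor q_lK\rfloor,\qquad\omega_l=\beta^{q_l}(q_l/N_l)^{1/p}.$$
Define a vector $\Lambda f$, linear in $f$, on disjoint blocks $S,B_1,\dots,B_k$:
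\begin{itemize}
\item on $S$, its entries are $f(1),\dots,f(k)$;
\item on $B_1$, they are $\omega_1f(k+1),\dots,\omega_1f(2k)$, the last being repeated until $|B_1|=N_1$;
\item on $B_l$, $l\ge2$, they are $N_l$ copies of $\omega_lf_l$.
\end{itemize}
Let $A$ have full row rank and null space equal to the range of $\Lambda$.

For $K=1$ this space does not depend on $p$. Let $C_k$ be its circuit imbalance. The space for general $K$ arises from it by repeating coordinates and scaling them by factors in $[K^{-1/p},1]$. These operations preserve minimality of supports, so $\kappa(A)\le C_kK^{1/p}$.

For $f\ne0$, the vector $\Lambda f$ has at least $(k-\nu+1)+(\nu-1)=k$ nonzero entries outside $S$. In all it has at least $(2k-\nu+1)+(\nu-1)=2k$ nonzero entries, with equality for $f=1$ and $K=1$.

Step 2: The sparsest solution.

For $0<\varepsilon\le1$ let $\psi(t)=\sum_{l=1}^k(\varepsilon t)^{l-1}$. Put $x=-(\Lambda\psi)_S$, $b=Ax$ and $y=x+\Lambda\psi$. Then $\|x\|_0=k$ and $\|y\|_0=\sum N_l>k$. Any other solution is $x+\Lambda f$ with $f\ne0,\psi$. It has at least $k$ nonzero entries outside $S$, and at least one in $S$ because $\deg(f-\psi)<k$. So $x$ is the unique sparsest solution.

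Step 3: For small $\varepsilon$, the vector $y$ is the unique minimizer.

Otherwise there are a sequence $\varepsilon\to0$ and polynomials $f=f^\varepsilon\ne0$ with
\begin{equation}\label{contra}
\rho^{-p}\big(\|y+\Lambda f\|_p^p-\|y\|_p^p\big)\le0,\qquad\rho=\|f\|.
\end{equation}
Along a subsequence, $f/\rho\to\hat f$ with $\|\hat f\|=1$, and each $\varepsilon^{i-1}/\rho$ converges in $[0,\infty]$. Let $l$ be the first index with a finite limit, or $l=k$ if there is none. The limit is then $\infty$ for $i<l$ and $0$ for $i>l$.

The entries of $y$ on $B_i$ lie between $\omega_i\varepsilon^{i-1}$ and $C\omega_i\varepsilon^{i-1}$, and $\Lambda f/\rho$ is bounded. Since $p<1$, the contribution to (\ref{contra}) of the blocks $B_i$, $i<l$, tends to $0$. The contribution of $S$ and the blocks $B_i$, $i>l$, tends to
$$\sum_{i=1}^k|\hat f(i)|^p+\sum_{i>l}q_i\beta^{pq_i}|\hat f_i|^p\ \ge\ q_l\big(c\beta^{q_l-1}\big)^p,$$
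by the property of (\ref{list}). The contribution of $B_l$ is at least $-N_l(C\omega_l)^p=-q_l(c\beta^{q_l-1}/2)^p$. So the left side of (\ref{contra}) has a positive lower limit, a contradiction.
\end{proof}

Take $K=1$. While $\spark(A)\ge2k+1$ makes $l_p$-minimization exact for small $p$, $\spark(A)=2k$ already permits the worst value $k(k+1)/2$ for every $p$. Next take $K=1+1/k$, which gives $\|y\|_0=k(k+1)/2+1$. For large $\kappa_0$, the conclusion of Theorem \ref{main}(b) therefore fails for some matrix with $\kappa\le\kappa_0$ at
$$p=\frac{\ln(k+1)-\ln k}{\ln\kappa_0-\ln C_k}.$$
So (\ref{pstar}) is asymptotically optimal, including its constant.

\begin{corollary}
Let $k\ge2$ and $K>1$, and assume that none of $K,2K,\dots,kK$ is an integer. For all sufficiently small $p$, the maximum of $\|y\|_0$ over all minimizers $y$ of all systems with $\kappa^p\le K$ and $k(b)=k$ equals $\sum_{j=1}^k\lfloor jK\rfloor$.
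\end{corollary}
\begin{proof}
The bound of Theorem \ref{main}(c) equals this sum for small $p$. Conversely, choose $K'\in(1,K)$ with $\lfloor jK'\rfloor=\lfloor jK\rfloor$ for all $j\le k$. For small $p$ we have $C_k^pK'\le K$, and Theorem \ref{sharp} applies with $K'$.
\end{proof}

We now turn to exact equivalence. For $\spark(A)>2k$, part (a) below is a quantitative form of the results in \cite{MCW,Sun,CG}. In general it allows circuits of size at most three, so (\ref{P0}) may have many solutions.

\begin{theorem}\label{exact}
Let $k\ge1$.

(a) Suppose that $A$ has no circuit $C$ with $4\le|C|\le2k$. If $0<p<1$ and $p<\dfrac{\ln(k+1)-\ln k}{\ln\kappa}$, then for every $b$ with $k(b)\le k$, every solution to (\ref{Pp}) solves (\ref{P0}).

(b) Suppose that $A$ has such a circuit. Then for almost every positive diagonal matrix $D$, the following holds for all but finitely many $p\in(0,1)$: there is $b$ with $k(b)\le k$ such that, for the matrix $AD$, no solution to (\ref{Pp}) solves (\ref{P0}).
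\end{theorem}
\begin{proof}
(a) The hypotheses persist when $k$ decreases, so assume $k(b)=k$. The case $k=1$ follows from Theorem \ref{main}(a). Let $k\ge2$, let $y$ be a minimizer with support $T$, and choose a sparsest solution $x$ whose support $S$ maximizes $|S\cap T|$.

Step 1: The circuits in $S\cup T$.

No column $a_t$, $t\in T\setminus S$, lies in the span of $A_S$. Otherwise its expansion would involve some $s\in S\setminus T$, as $T$ is independent, and exchanging $s$ for $t$ would increase $|S\cap T|$. So every circuit in $S\cup T$ has at least two elements in $T\setminus S$ and at least one in $S\setminus T$. It is therefore either \emph{long}, with at least $2k+1\ge5$ elements, or a \emph{triangle} $\{s,t,t'\}$ with $s\in S\setminus T$ and $t,t'\in T\setminus S$.

A triangle is determined by its element $s$, because $T$ is independent. Suppose that distinct triangles $\{s,t,t'\}$ and $\{s',t,t''\}$ share $t$. Eliminating $a_t$ shows that $\{s,s',t',t''\}$ contains a circuit. This must be a triangle through $s$ or $s'$ that avoids $t$, which is impossible. So the triangles $\Delta_1,\dots,\Delta_r$ are disjoint.

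Step 2: A null space inequality for $h=y-x$.

Suppose that $h\ne0$. By Lemma \ref{conf}, write $h=h'+\sum_gg$, where $h'$ collects the terms supported on triangles and $g$ runs over the long terms. Let $\alpha_i\ge0$ be the least modulus of $h'$ on $\Delta_i$. Let $\theta_g$ be the least nonzero modulus in $g$, and put $\theta=\sum_g\theta_g$. Then
$$\|h_S\|_p^p\le\kappa^pE,\qquad E:=\sum_{i=1}^r(\alpha_i+\theta)^p+(k-r)\theta^p>0.$$
We claim that
\begin{equation}\label{nsp}
\|h_{S^C}\|_p^p\ge E+\sum_{i=1}^r\alpha_i^p+\theta^p.
\end{equation}
This is clear if $\theta=0$. Otherwise $|h_j|\ge\sum_g(\theta_g/\theta)\big(|h'_j|+\theta\mathbf 1_{\supp(g)}(j)\big)$ for every $j$. By concavity, some long circuit $C$ satisfies
$$\|h_{S^C}\|_p^p\ge\sum_{j\notin S}\big(|h'_j|+\theta\mathbf 1_C(j)\big)^p.$$
Let $r_0$ be the number of $i$ for which $C$ misses $\Delta_i\setminus S$. As $C$ contains no triangle, it has at most $2r-r_0$ elements in the triangles. It has at most $k-r$ other elements in $S$. So at least $k-r+1+r_0$ of its elements lie outside $S$ and the triangles, and each contributes $\theta^p$.

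If $C$ meets $\Delta_i\setminus S$, this pair contributes at least $(\alpha_i+\theta)^p+\alpha_i^p$. If not, we add one of the $r_0$ spare terms $\theta^p$ and obtain at least $2\alpha_i^p+\theta^p\ge(\alpha_i+\theta)^p+\alpha_i^p$. This proves (\ref{nsp}).

Since $E\le\sum\alpha_i^p+k\theta^p$, (\ref{nsp}) gives $\|h_{S^C}\|_p^p\ge(1+1/k)E>\|h_S\|_p^p$. As in \cite{GN}, it follows that $\|y\|_p^p\ge\|x\|_p^p-\|h_S\|_p^p+\|h_{S^C}\|_p^p>\|x\|_p^p$, a contradiction. Hence $y=x$.

\medskip
(b) Here $k\ge2$. Call a subspace a \emph{flat} if it is spanned by columns of $A$.

Step 1: There are flats $V,V'$ of dimension at most $k$ such that $V\cap V'$ is not a flat.

Suppose not, and take a circuit of least size $c\ge4$, so that $c\le2k$. Split it into parts of sizes $\lceil c/2\rceil$ and $\lfloor c/2\rfloor$. Their spans meet in a line, which must be spanned by a column. That column and the first part form a circuit of size $\lceil c/2\rceil+1$. For $c\ge5$ this contradicts minimality, so $c=4$.

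In suitable coordinates on their span, the four columns are multiples of $e_1,e_2,e_3$ and $(1,1,1)$. Call a nonzero vector \emph{marked} if it is a multiple of a column. By assumption, two distinct planes spanned by marked vectors meet in a line spanned by a marked vector. Thus $(1,1,0)$ and $(0,1,1)$ are marked. If $(t,0,1)$ is marked, then so are, in turn,
\begin{align*}
(t+1,1,1)&=(t,0,1)+(1,1,0)=(t+1)e_1+(0,1,1),\\
(t+1,0,1)&=(t+1,1,1)-e_2=(t+1)e_1+e_3.
\end{align*}
Starting from $t=0$ we obtain infinitely many nonparallel columns, a contradiction.

Step 2: The right-hand side.

Choose $v\in V\cap V'$ outside the span of the columns that lie in $V\cap V'$. The system $Az=v$ has finitely many solutions with independent support, and their supports are distinct. For almost every $D$, the products $\prod_{z_i\ne0}|z_i|/D_{ii}$ are therefore distinct. Fix such a $D$. The entire functions $p\mapsto\sum_{z_i\neq0}(|z_i|/D_{ii})^p$ have distinct derivatives at $0$, so their values are distinct for all but finitely many $p\in(0,1)$. For each such $p$, Lemma \ref{basic} shows that the system $ADz=v$ has a unique minimizer. Its columns do not all lie in $V\cap V'$. Say they do not all lie in $V$.

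For $b\in V$, let $F(b)$ be the optimal value of (\ref{Pp}) for $AD$, and let $F_V(b)$ be the optimal value when only columns in $V$ are allowed. By Lemma \ref{basic}, each is a minimum of finitely many continuous functions, one for each basis. Since $F(v)<F_V(v)$, we have $F(b)<F_V(b)$ near $v$. Choose such a $b\in V$ outside the finitely many flats that do not contain $V$. A sparsest solution uses at most $\dim V\le k$ columns, and their span contains $V$, so it equals $V$. Its cost is thus at least $F_V(b)>F(b)$.
\end{proof}

For the matrices in part (b), some right-hand sides must be excluded. The last theorem shows that a small set is enough.

\begin{theorem}\label{most}
Let $A$ be arbitrary, let $S$ be an independent set of size $k\ge1$, and let $0<\eta<1$. Let $x$ be supported on $S$, with independent entries uniform on $[-1,1]$, and put $b=Ax$. With probability at least $1-\eta$, every solution to (\ref{Pp}) solves (\ref{P0}), simultaneously for all
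$$0<p\le p_0:=\frac1{6k\ln(2m\kappa)+4\ln(1/\eta)}.$$
\end{theorem}
\begin{proof}
Almost surely $b$ lies in no span of fewer than $k$ columns, so $k(b)=k$.

Step 1: A family of triangular linear forms.

Fix an ordered independent tuple $\iota=(i_1,\dots,i_k)$, and let $E_j$ be the span of $a_{i_1},\dots,a_{i_j}$. Choose $S=S_0\supset S_1\supset\dots\supset S_k$ so that, modulo $E_j$, the columns in $S_j$ form a basis of the span of $A_S$. Then $|S_j|\ge k-j$. List $S$ as $s_1,\dots,s_k$ so that each $S_j$ is a final segment. Let $j(\nu)$ be the largest $j\le k$ with $s_\nu\in S_j$. Then $j(\nu)\ge\nu-1$.

Expand $b$ modulo $E_{j(\nu)}$ in the columns of $S_{j(\nu)}$, and let $\xi_\nu$ be the coefficient of $a_{s_\nu}$. It equals $x_{s_\nu}$ plus a linear function of $x_{s_1},\dots,x_{s_{\nu-1}}$. Conditionally on these earlier entries, $\Pr(|\xi_\nu|\le t)\le t$, so $\max\{1,|\xi_\nu|^{-1/2}\}$ has mean at most $2$. Hence
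$$X_\iota:=\sum_{\nu=1}^k\max\{0,-\ln|\xi_\nu|\}\qquad\text{satisfies}\qquad\mathbb E\,e^{X_\iota/2}\le2^k.$$
There are at most $m^k$ tuples. By Markov's inequality,
\begin{equation}\label{good}
2X_\iota+(k+1)\ln(m\kappa)<1/p_0\qquad\text{for all }\iota,
\end{equation}
except with probability at most $(2m)^k(m\kappa)^{(k+1)/4}e^{-1/(4p_0)}\le\eta$.

Step 2: Exactness under (\ref{good}).

Suppose that a minimizer $y$ has more than $k$ nonzero entries. Order them as $|y_{i_1}|\ge|y_{i_2}|\ge\cdots$, and take $\iota=(i_1,\dots,i_k)$. Given $\nu$, put $j=j(\nu)$ and $I=\{i_1,\dots,i_j\}\cup S_j$. This union is disjoint and independent. It carries a solution $z$ of $Az=b$ with $z_{s_\nu}=\xi_\nu$. Corollary \ref{prox}, applied to $y-z$ and $J=I^C$, gives
$$|\xi_\nu|\le|y_{s_\nu}|+\kappa\|y_{I^C}\|_1\le m\kappa\,|y_{i_{j+1}}|.$$
In particular $|y_{i_\nu}|\ge|\xi_\nu|/(m\kappa)$. Since $\supp(y)$ is independent, $b\notin E_k$. So $S_k\ne\varnothing$ and $j(k)=k$, which also gives $|y_{i_{k+1}}|\ge|\xi_k|/(m\kappa)$. Using $t^p\ge1+p\ln t$ and (\ref{good}), we get
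$$\|y\|_p^p\ge k+1-p\big[(k+1)\ln(m\kappa)+2X_\iota\big]>k\ge\|x\|_p^p,$$
a contradiction.
\end{proof}

Only an upper bound for $\kappa$ is needed to use these exponents. For integer matrices the eigenvalues of $AA^T$ supply one, through their product.

\begin{corollary}
If $A$ has integer entries, then Theorems \ref{main}, \ref{exact}(a) and \ref{most} hold with $\kappa$ replaced by $\sqrt{\det(AA^T)}$. In particular, if
$$0<p<\frac{\ln(n+1)-\ln n}{\ln\max\big\{47,\sqrt{\det(AA^T)}\big\}},$$
then for every real $b$, every solution to (\ref{Pp}) has at most $k(b)(k(b)+1)/2$ nonzero entries.
\end{corollary}
\begin{proof}
By Cramer's rule, each elementary vector has a multiple whose nonzero entries are, up to sign, $n\times n$ minors of $A$ (compare \cite[Proposition 3.2]{ENV}). Their moduli are at least $1$, and at most $\sqrt{\det(AA^T)}$ by the Cauchy--Binet formula. For the last claim, use $k(b)\le n$ and $8\ln(k+1)\ln(1+1/k)<\ln47$. The latter is checked directly for $k=1,2$, and follows from $\ln(k+1)/k<0.463$ for $k\ge3$.
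\end{proof}

A rational matrix reduces to this case on clearing denominators. We close the section with the two examples announced in the introduction.

\begin{example}
Let $\kappa>1$, and let $\Ker(A)$ be spanned by $(\kappa,\dots,\kappa,-1,\dots,-1)^T$, with $k$ entries $\kappa$ and $k+1$ entries $-1$. Let $b=Ax$, where $x=(\kappa,\dots,\kappa,0,\dots,0)^T$.
\end{example}

The only solutions with independent support are $x$ and $y=(0,\dots,0,1,\dots,1)^T$. Their costs are $k\kappa^p$ and $k+1$. So $y$ is a minimizer as soon as $\kappa^p\ge1+1/k$, and the exponent in Theorem \ref{exact}(a) cannot be increased.

Now take $k=1$, $\kappa=4$, and choose $A$ with orthonormal rows. The formula of \cite[Theorem 4]{WYP} gives an exponent above $0.95$, whereas recovery fails for all $p>1/2$. The gap is in \cite[Lemma 1]{WYP}: an eigenvector of a principal submatrix of $A^TA$, padded with zeros, need not be an eigenvector of $A^TA$. The later formula in \cite{WP} rests on the same step.

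\begin{example}
Take the matrix of \cite[Example 1]{WYP},
$$A=\begin{pmatrix}1&1.5&0.7&0\\0&2&0.5&1\\1&0.5&1&1\end{pmatrix},\qquad\text{and}\qquad b=Ax,\quad x=(18+\varepsilon,\,0,\,-30,\,0)^T,\quad\varepsilon>0.$$
\end{example}

The null space is spanned by $(18,2,-30,11)^T$. Every solution other than $x$ has at least three nonzero entries, so $x$ is the unique solution to (\ref{P0}). But $y=(\varepsilon,-2,0,-11)^T$ is also a solution. For any given $p$ and small $\varepsilon$,
$$\|y\|_p^p=\varepsilon^p+2^p+11^p<18^p+30^p<\|x\|_p^p.$$
So no exponent depending only on this matrix recovers all unique sparsest solutions.

\section{CONCLUSION}

We have answered the question of \cite{WYP} on exponents chosen from $A$ without a uniqueness assumption. Below the explicit value (\ref{pstar}), $l_p$-minimization returns at most $k(k+1)/2$ nonzero entries for every matrix and every right-hand side of sparsity $k$, and this number is best possible. Exact equivalence for all such right-hand sides holds when there is no circuit of size between $4$ and $2k$, and this condition is necessary after a generic scaling of the columns. For most right-hand sides, exact equivalence holds for every matrix.

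Some points remain open. We do not claim that the second term in (\ref{pstar}), which matters only for $\kappa<47$, is optimal, nor that the dependence on $m$ in Theorem \ref{most} is. The exact worst case in Corollary 2 is proved only for small $p$, and it would be interesting to determine it for $p$ close to $1$.

\begin{thebibliography}{99}
\bibitem{WP} C. Wang and J. Peng, What is the $p$ for some specific underdetermined matrices such that $l_p$-minimization is equivalent to $l_0$-minimization, arXiv:1706.05694 (the version with this title).
\end{thebibliography}

\end{document}
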